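\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\eu}{\epsilon_{\mathsf u}}
\newcommand{\eb}{\epsilon_{\mathsf b}}
\newcommand{\pg}{\mathsf{g}}
\newcommand{\pq}{\mathsf{q}}
\newcommand{\Ktrans}{K_{\mathsf{trans}}}
\newcommand{\Kattn}{K_{\mathsf{attn}}}

\title{How much data do transformer kernels need\\ when keywords are reused as names?}
\author{Claude}
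\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template tasks test whether a model treats names as abstract symbols. Boix-Adser\`a et al.\ state that ridge regression with the kernel of a wide transformer has error $O(n^{-1/2}+\rho^{-1/2})$ on every string that matches a template, where $n$ is the sample size and $\rho$ is the diversity of the names. We determine the best guarantee of this kind over all token-symmetric kernels. The obstacle is a string in which a keyword of one template is used as a name in another. On such strings the stated guarantee fails for every fixed kernel, although its conclusion for unseen names is unaffected.

We construct a task with $w$ wildcards and $3w+2$ templates, and a data distribution for each integer $\rho$, on which ridge regression has worst-case error at least $\frac13\min(n,\rho)^{-1/(w+1)}$. This holds even if the kernel is tuned to the task and the data, and even if each test string reuses at most one keyword. For noiseless labels, a cosine network that is given the incidence matrix of its input attains this rate on every task, up to a logarithm and a task-dependent constant. The exponent $1/(w+1)$ is optimal for kernel methods with any loss, provided the training strings do not use keywords as names. On our task, kernel ridge regression needs exponentially many samples in $w$, while a symbolic learner needs $O(w^2)$.
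\end{abstract}

\section{Introduction}

A program keeps its meaning when its variables are renamed. The new name may be a word that the reader has never met, or a word such as \texttt{max} that usually means something else. Language models are known to have trouble with the second kind of renaming \cite{MBKC23}. Does a model that learns to handle unfamiliar names also learn to handle familiar ones? If not, how much more data does it need?

We study these questions in the \emph{template tasks} of Boix-Adser\`a, Saremi, Abbe, Bengio, Littwin and Susskind \cite{BSA24}. Their main theorem concerns a wide transformer whose last layer is trained, which amounts to kernel ridge regression. It bounds the error by $O(n^{-1/2}+\rho^{-1/2})$ on any string that matches a template. They ask for tight upper and lower bounds on the amount of data required.

We make three contributions: (i) we show that this guarantee fails on familiar names, for the transformer kernel and for every other fixed kernel that treats all tokens alike; (ii) we find the optimal rate when the kernel may be tuned, and show that its exponent decays with the number of wildcards; (iii) we show that an exponential cost remains for other losses and for classification.

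\subsection{Borrowed names in template tasks}

A template is a string of fixed tokens, which we call \emph{keywords}, and of wildcards. A sample is made by replacing the wildcards with \emph{names}. For example, consider the three templates
\[
\texttt{max(1,-1)}\to+1,\qquad \texttt{min(1,-1)}\to-1,\qquad \alpha\texttt{=0;print(}\alpha\texttt{)}\to 0,
\]
padded to a common length. A name must differ from the keywords of its own template. It may equal a keyword of another template, and then we call it \emph{borrowed}. Figure~\ref{fig:example} shows the two kinds of test data.

\begin{figure}[h]
\centering\small
\begin{tabular}{ccc}
(a) Train data & (b) Test data, unseen names & (c) Test data, borrowed names\\[2pt]
\begin{tabular}{l|r}\texttt{max(1,-1)}&$+1$\\ \texttt{min(1,-1)}&$-1$\\ \texttt{a=0;print(a)}&$0$\end{tabular}&
\begin{tabular}{l|r}\texttt{Q=0;print(Q)}&$0$\\ \texttt{R=0;print(R)}&$0$\end{tabular}&
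\begin{tabular}{l|r}\texttt{max=0;print(max)}&$0$\\ \texttt{min=0;print(min)}&$0$\end{tabular}
\end{tabular}
\caption{\small Each test string matches exactly one template, so its label is well defined. The definition of generalization in \cite{BSA24} covers both (b) and (c).}\label{fig:example}
\end{figure}

The two kinds of test data make opposite demands on a kernel. To succeed on (b), two strings must remain similar when a token is changed. To succeed on (c), the evidence carried by \texttt{max} must nearly vanish when a token around it is changed. A kernel that treats all tokens alike does not know whether the changed token was a name or a keyword. Our results measure the cost of meeting both demands.

\subsection{Main results}

A kernel is \emph{token-symmetric} if it is invariant under permutations of the alphabet. This holds for the infinite-width random features kernel and neural tangent kernel of a transformer of any depth with i.i.d.\ token embeddings. It also holds after the reparametrizations and the input augmentation proposed in \cite{BSA24}. All of our lower bounds concern this kernel regime and the worst case over test strings. Labels are noiseless throughout.

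\paragraph{(1) A fixed kernel fails on borrowed names} For each $w\ge1$ we construct a \emph{ladder task} $\cT_w$, with $w$ wildcards, $3w+2$ templates, and labels in $\{-1,0,1\}$.

\begin{theorem}[Informal Theorem~\ref{thm:floor}]
Suppose that no training name is borrowed. Then every token-symmetric kernel has error on $\cT_w$ bounded away from zero, whatever the size and diversity of the data. For the transformer kernel with fixed hyperparameters, the error is at least $\frac12-O(\frac{\log w}{w})$.
\end{theorem}

Thus Theorem~3.4 of \cite{BSA24} needs an additional hypothesis on the test string. We do not contradict its conclusion for test strings without borrowed names, which are the main concern of that paper.

\paragraph{(2) A tuned kernel succeeds, at an optimal rate of $\min(n,\rho)^{-1/(w+1)}$} One can try to remove the error floor by changing the architecture or its hyperparameters as the dataset grows. Our main result says how well this can work.

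\begin{theorem}[Informal Theorems~\ref{thm:lower} and~\ref{thm:upper}]
For every integer $\rho\ge1$ there is a data distribution for $\cT_w$ with diversity $\rho$ on which ridge regression with any token-symmetric kernel has error at least $\frac13\min(n,\rho)^{-1/(w+1)}$. Conversely, an explicit family of kernels has error $\tilde O(\min(n,\rho)^{-1/(w+1)})$ with high probability, on every task with $w$ wildcards and every distribution of diversity $\rho$. The constant depends on the templates and their probabilities.
\end{theorem}

So the rate in \cite{BSA24} is optimal for one wildcard and unattainable for two or more. The lower bound uses $4w+2$ fixed test strings, each with at most one borrowed name. The data does contain the answer: a symbolic learner has zero error on $\cT_w$ with $n,\rho=O(w^2)$ (Proposition~\ref{prop:symbolic}), whereas ridge regression needs $n\ge3^{w+1}$ to reach error $1/4$.

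\paragraph{(3) Other losses do not remove the cost} The $n^{-1/(w+1)}$ lower bound extends to every predictor in the span of the training data, on every training set without borrowed names. If each training string may borrow $j<w$ names, and different positions use different tokens, the bound becomes $n^{-1/(w-j+1)}$. Both statements use variants of the ladder task (Theorem~\ref{thm:general}). The cost is exponential even if only the sign of the output matters.

\begin{theorem}[Informal Theorem~\ref{thm:sign}]
Let $w\ge10$ and $r\ge12$, and consider training sets in which no name is borrowed or repeated. For every token-symmetric kernel, some binary task with at most $r$ templates and $w$ wildcards needs more than $\lfloor r/6\rfloor^{w-9}$ samples before all matching strings are classified correctly.
\end{theorem}

\subsection{Related literature}

The closest work is \cite{BSA24}. Its negative results concern fully-connected networks and the copying of unseen symbols. Guan and Bradic \cite{GB26} extend its positive theory to logistic loss and refine the diversity parameter through a collision graph; their guarantee is for fresh test strings. Lazi\'c et al.\ \cite{LFGS26} study the collapse of unembeddings of unseen tokens, and Tong and Pehlevan \cite{TP25} compare lazy and rich networks on the same/different task. We know of no earlier lower bound for template tasks that covers all token-symmetric kernels.

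Lippl and Stachenfeld \cite{LS25} analyze kernels that depend on which components two inputs share. They identify two failure modes, shortcut bias and memorization leak. Cheng and Lippl \cite{CL26} show that the balance between a rule and its exceptions is sensitive to the geometry of such a kernel. The two halves of our argument are versions of those two failure modes. What we add is that suppressing the first forces the second at an exponential rate, together with the optimal exponent.

Our expansion of a kernel is a form of the Hoeffding decomposition \cite{Hoe48}, and a similar one is used in \cite{LS25}. That the high-order part of a kernel acts as a ridge is well known \cite{GMMM21}. Opazo \cite{Opa26} chains constant-factor comparisons to bound the feature rank of nonnegative kernel attention, and our ladder has a similar multiplicative form. Many lower bounds for kernels count the dimensions needed to approximate a class of targets \cite{KMS20}. That approach does not apply to our main theorem, in which there is one target, it is a sparse cubic polynomial, and the kernel may depend on it.

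\section{Formal definition of the tasks and learners}

We follow \cite{BSA24}. The token alphabet $\cX$ is countably infinite, so that the diversity can be arbitrarily large. The wildcard alphabet $\cW$ has size $w\ge1$. If a model needs a final [CLS] token, we let it append that token itself.

\begin{definition}
A \textbf{template} is a string $z\in(\cX\cup\cW)^k$, and its \textbf{keywords} are the tokens in it. A string $x\in\cX^k$ \textbf{matches} $z$ if it is obtained by replacing the wildcards of $z$ with distinct tokens that are not keywords of $z$. These tokens are the \textbf{names} of $x$. A \textbf{task} is a finite set of templates with labels in $[-1,1]$, such that no string matches two of them. A name is \textbf{borrowed} if it is a keyword of some template of the task.
\end{definition}

Equivalently, $x$ matches $z$ if it has the keywords of $z$ in their positions and has the same \emph{equality pattern}, meaning that $x_i=x_j$ exactly when $z_i=z_j$. We write $f_*(z)$ for the label of $z$, and $f_*(x)=f_*(z)$ if $x$ matches $z$. We set $\err(f)=\sup_x|f(x)-f_*(x)|$, where $x$ ranges over strings that match a template.

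\begin{definition}
A \textbf{training set} is a list of matching strings $x_1,\dots,x_n$, $n\ge1$, with labels $y_t=f_*(x_t)$. It is \textbf{collision-free} if no name is borrowed and any two of its strings are identical or share no name. A \textbf{data distribution} draws a template $z$, and then an injective substitution $s:\cW\to\cX$ that avoids the keywords of $z$. Its \textbf{diversity} $\rho$ is defined by $1/\rho=\sup_{z,\,\tau\in\cX}\mathbb P[\tau\in s(\cW)\mid z]$.
\end{definition}

\begin{definition}
A positive semidefinite kernel $K$ on $\cX^k$ is \textbf{token-symmetric} if $K(\pi x,\pi x')=K(x,x')$ for every permutation $\pi$ of $\cX$. A \textbf{kernel predictor} is any function
\[
f(x)=a_0+\sum_{t=1}^n a_tK(x_t,x).
\]
\textbf{Ridge regression} with parameter $\lambda>0$ is the kernel predictor determined by $a_0=0$ and
\begin{equation}\label{eq:ridge}
y_t-f(x_t)=\lambda a_t\qquad\text{for all }t\in[n].
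\end{equation}
\end{definition}

The coefficients of a kernel predictor are unrestricted. The definition therefore includes kernel logistic regression, support vector machines, and every iterate of kernel gradient descent or SGD started from zero, with any loss.

\section{Analysis in the regression setting}

\subsection{Structure of token-symmetric kernels}

Call two strings \emph{aligned} if each consists of distinct tokens and every token that they share has the same position in both. Let $\agr(x,x')=\{i:x_i=x'_i\}$.

\begin{lemma}[Nonnegative expansion]\label{lem:expansion}
For every token-symmetric $K$ there are numbers $c_A\ge0$, indexed by sets of positions, such that all aligned strings satisfy
\[
K(x,x')=\kappa(\agr(x,x')),\qquad\text{where }\kappa(B)=\sum_{A\subseteq B}c_A .
\]
\end{lemma}
\begin{proof}
Two aligned pairs with the same agreement set differ by a permutation of $\cX$. This defines $\kappa$, and M\"obius inversion defines $c_A$. Fix $A$ and an integer $m$. Let $\nu=\bigotimes_i\nu_i$, where $\nu_i$ is a difference of two unit point masses for $i\in A$, and is uniform on $m$ tokens for $i\notin A$. Use disjoint supports for different $i$. Then
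\[
0\le\sum_{x,x'}\nu(x)\nu(x')K(x,x')=2^{|A|}\sum_{B\supseteq A}c_B\,m^{-|B\setminus A|}.
\]
Letting $m\to\infty$ gives $c_A\ge0$.
\end{proof}

\subsection{A fixed kernel fails on borrowed names}

Strings of the \textbf{ladder task} $\cT_w$ have length $w+2$. They have a tag position $\pg$, a query position $\pq$, and context positions $1,\dots,w$. The templates are
\[
\begin{array}{rcllll}
z_l^{\pm}&=&G_l\ \ T_l^{\pm}&U_1\cdots U_{l-1}\,U_l\ \alpha_{l+1}\cdots\alpha_w&\to\ \pm1,&\quad 0\le l\le w,\\[3pt]
z_l^{0}&=&G_l\ \ \alpha_l&U_1\cdots U_{l-1}\,S_l\ \alpha_{l+1}\cdots\alpha_w&\to\ 0,&\quad 1\le l\le w.
\end{array}
\]
The $\alpha_i$ are wildcards and the other symbols are distinct tokens. In particular $z_0^\pm=G_0T_0^\pm\alpha_1\cdots\alpha_w$. Any two templates have different keywords at some position, so this is a task. At level $l\ge1$, the query decides the label unless $U_l$ has been changed to $S_l$. The target is a polynomial of degree three, with $2w+2$ monomials, in the one-hot encoding of the input.

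Fix further distinct tokens $F_1,\dots,F_w$, which will not occur in training, and define the contexts
\[
v_l=U_1\cdots U_l\,F_{l+1}\cdots F_w,\qquad v_l'=U_1\cdots U_{l-1}\,S_l\,F_{l+1}\cdots F_w .
\]
The string $G_lT_l^\pm v_l$ has label $\pm1$, and all of its names are unseen. The string $G_lT_l^\pm v'_l$ matches $z_l^0$, has label $0$, and has exactly one borrowed name. Let $\eu$ and $\eb$ be the largest errors of a predictor on the first and second kind of string, and let $\epsilon=\max(\eu,\eb)$. There are $4w+2$ test strings in all.

The following quantity is the weight that the kernel gives to the query when the first $l$ context tokens agree:
\[
d_l=\kappa(\{\pg,\pq\}\cup[l])-\kappa(\{\pg\}\cup[l]).
\]
By Lemma~\ref{lem:expansion}, $0\le d_0\le d_1\le\dots\le d_w$.

\begin{theorem}[Error floor]\label{thm:floor}
Let $K$ be token-symmetric. Take any training set for $\cT_w$ with no borrowed name and no token $F_i$, and any kernel predictor. If $d_0=0$ then $\epsilon\ge1$. Otherwise
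\[
\epsilon\ge\frac{1}{1+(d_w/d_0)^{1/w}}.
\]
For the transformer kernel $\Ktrans$ of \cite{BSA24}, with any inverse temperature $\beta$, positional scale $\gamma$, and activation $\cos(b_1t+b_2)$ with $b_1\neq0$, we have $d_0>0$ and $d_w/d_0\le2b_1^{-4}e^{b_1^2(1+\gamma^2)}(w+3)^4$.
\end{theorem}

The proof rests on the next lemma, which says that accuracy forces $d_l$ to grow geometrically.

\begin{lemma}[Growth along the ladder]\label{lem:growth}
In the setting of Theorem~\ref{thm:floor}, let $I_l$ index the samples from $z_l^+$ and $z_l^-$, and let $M_l=\frac12\sum_{t\in I_l}a_ty_t$. If $\eu<1$, then $M_ld_l\ge1-\eu$ for $0\le l\le w$. Moreover $\eb>0$, and
\[
d_l\ge\frac{1-\eu}{\eb}\,d_{l-1}\qquad\text{for }1\le l\le w .
\]
\end{lemma}
\begin{proof}
For contexts $u,v$ that avoid the tag and query keywords, put
\[
L(u,v)=K(G_lT_l^+u,\,G_lT_l^+v)-K(G_lT_l^+u,\,G_lT_l^-v).
\]
By token symmetry, $L$ does not depend on $l$. Let $u_t$ be the context of $x_t$. We claim that
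\begin{equation}\label{eq:difference}
D_l(v):=\frac{f(G_lT_l^+v)-f(G_lT_l^-v)}{2}=\frac12\sum_{t\in I_l}a_ty_t\,L(u_t,v).
\end{equation}
Indeed, a sample outside $I_l$ contains neither $T_l^+$ nor $T_l^-$, because no name is borrowed. Swapping these two tokens fixes the sample and exchanges the two test strings, so the sample contributes zero. A sample from $z_l^+$ contributes $\frac12a_tL(u_t,v)$. By the same swap, a sample from $z_l^-$ contributes $-\frac12a_tL(u_t,v)$.

For $t\in I_l$, the names of $x_t$ are neither keywords nor tokens $F_i$. Hence $L(u_t,v_l)=d_l$ and $L(u_t,v_l')=d_{l-1}$. It follows that
\begin{equation}\label{eq:two}
M_ld_l=D_l(v_l)\ge1-\eu,\qquad |M_l|\,d_{l-1}=|D_l(v_l')|\le\eb .
\end{equation}
The first inequality shows that every $M_l$ and $d_l$ is positive. The second then gives $\eb>0$, and dividing finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
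If $\epsilon<1$, Lemma~\ref{lem:growth} gives $d_0>0$ and $((1-\epsilon)/\epsilon)^w\le d_w/d_0$. This rearranges to the stated bound. The estimate for $\Ktrans$ is proved in Appendix~\ref{app:transformer}.
\end{proof}

For an integer $\rho\ge1$, define a data distribution $\cD_\rho$ as follows. Give each template of $\cT_w$ its own list of $\rho$ substitutions, so that all ranges are pairwise disjoint and avoid the keywords and the $F_i$. Draw a uniform template, and then a uniform substitution from its list. This distribution has diversity $\rho$, uses finitely many tokens, and always produces collision-free training sets.

\paragraph{Comparison with \cite{BSA24}} Theorem~3.4 of that paper asserts that, for almost all hyperparameters, each matching string has error at most $C\sqrt{\log(1/\delta)/n}+C/\sqrt\rho$ with probability at least $1-\delta-e^{-cn}$. The constants do not depend on the substitution distributions. Apply this to $\cD_\rho$ with $\delta=1/(8w+4)$, take a union bound over our test strings, and let $n,\rho\to\infty$. The result contradicts Theorem~\ref{thm:floor}, already for $w=1$. The gap is in the proof of their Claim~D.3, which identifies the idealized kernel vector of the test string with a row of the idealized kernel matrix. That identity holds when the test string has no borrowed name, and can fail otherwise.

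\subsection{No tuning of the kernel beats $\min(n,\rho)^{-1/(w+1)}$}

Theorem~\ref{thm:floor} leaves the option of making $d_w/d_0$ large. We now show that such a kernel spends most of its weight on memorizing individual samples, so that little carries over to unseen names.

\begin{theorem}[Trade-off between unseen and borrowed names]\label{thm:lower}
Take a collision-free training set for $\cT_w$ with no token $F_i$, and let $N$ be the number of distinct training strings from $z_0^+$ and $z_0^-$. For every token-symmetric $K$ and every $\lambda>0$, ridge regression has $\eu\ge1$ or
\begin{equation}\label{eq:tradeoff}
\Big(\frac{1-\eu}{\eb}\Big)^{w}\le1+\frac{N}{2}\cdot\frac{\eu}{1-\eu}.
\end{equation}
If $\epsilon\le1/3$, then $N\ge((1-\epsilon)/\epsilon)^{w+1}$. In particular, for $n$ samples from $\cD_\rho$, with probability one,
\[
\epsilon\ \ge\ \tfrac13\min(n,\rho)^{-1/(w+1)} .
\]
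These statements hold even if $K$ and $\lambda$ are chosen after seeing the training set.
\end{theorem}
\begin{proof}
Assume $\eu<1$. Let $x$ be a training string from $z_0^\pm$, with label $y$, multiplicity $m_x$, and total coefficient $a_x=\sum_{t:x_t=x}a_t$. Let $x^\circ=G_0T_0^\pm v_0$ be the test string for the same template. The permutation that swaps the names of $x$ with $F_1,\dots,F_w$ maps $x$ to $x^\circ$ and fixes every training string different from $x$. Therefore
\[
f(x)-f(x^\circ)=a_x\Gamma,\qquad\text{where }\Gamma=\kappa(\{\pg,\pq\}\cup[w])-\kappa(\{\pg,\pq\}).
\]
Since $\kappa$ is monotone, $\Gamma\ge d_w-d_0\ge0$. By \eqref{eq:ridge}, $y-f(x)=\lambda a_x/m_x$. Adding the two identities gives $y-f(x^\circ)=a_x(\Gamma+\lambda/m_x)$, so $|a_x|\Gamma\le\eu$. Since $M_0\le\frac12\sum_x|a_x|$, Lemma~\ref{lem:growth} yields
\[
(1-\eu)\Big(\frac{d_w}{d_0}-1\Big)\le M_0(d_w-d_0)\le\frac{N\eu}{2}.
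\]
The same lemma gives $d_w/d_0\ge((1-\eu)/\eb)^w$, which proves \eqref{eq:tradeoff}.

Suppose $\epsilon\le1/3$ and put $\Lambda=(1-\epsilon)/\epsilon\ge2$. Then \eqref{eq:tradeoff} gives
\[
N\ge2\Lambda(\Lambda^w-1)\ge\Lambda^{w+1}\ge\Big(\frac{2}{3\epsilon}\Big)^{w+1}.
\]
Under $\cD_\rho$ we have $N\le2\min(n,\rho)$, which proves the last bound. If $\epsilon>1/3$, that bound is immediate.
\end{proof}

The hypothesis also holds for any sufficiently diverse data. There are $6w+3$ keywords and tokens $F_i$, and two samples share a name with probability at most $w/\rho$. So under every distribution of diversity $\rho$, the hypothesis holds with probability at least $1-10wn^2/\rho$.

\subsection{Incidence-matrix features attain the rate}

Let $X$ be the matrix whose rows are the one-hot encodings of the tokens of $x$. It is suggested in \cite{BSA24} to append the incidence matrix $XX^T$ to the input. We use a rescaled version of this augmentation,
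\[
\psi(x)=\big(\mathrm{diag}(XX^T\mathbf 1)^{-1/2}X,\ \sqrt{w+1}\,XX^T\big),
\]
followed by a layer of random cosine features \cite{RR07}. For a standard Gaussian $g$ and $\eta=e^{-b^2}\in(0,1)$, the features $\sqrt2\cos(b\langle g,\psi(x)\rangle+\pi/4)$ have the token-symmetric kernel
\[
K_\eta(x,x')=\eta^{\|\psi(x)-\psi(x')\|^2/2}.
\]
If $x$ and $x'$ have the same equality pattern, the exponent is the number of classes of that pattern on which they differ. Otherwise their incidence matrices differ in at least two entries, and the exponent is at least $w+1$.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Consider any task with $r$ templates of length $k$ and $w$ wildcards. Let $\epsilon\in(0,1]$ and $\Delta\ge1$. Suppose that each token is a name in at most $\Delta$ samples, and that each template has at least $4k\Delta(12r/\epsilon)^{w+1}$ samples. Then ridge regression with kernel $K_\eta$, where $\eta=\epsilon/(12r)$, and with $\lambda=4k\Delta$, has $\err(f)\le\epsilon$.

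In particular, take $n$ samples from a distribution of diversity $\rho$ in which each template has probability at least $\mu_0>0$. For $\delta\in(0,1/2]$, set
\[
\Delta=\Big\lceil\frac{e^2n}{\rho}+\log\frac{wn}{\delta}\Big\rceil,\qquad \epsilon=12r\Big(\frac{8k\Delta}{\mu_0n}\Big)^{1/(w+1)} .
\]
If $\epsilon\le1$, then $\err(f)\le\epsilon$ with probability at least $1-\delta-re^{-\mu_0n/8}$.
\end{theorem}

For fixed templates, template probabilities and $\delta$, the bound is $O\big((\frac1\rho+\frac{\log n}{n})^{1/(w+1)}\big)$. If no name is repeated, one can take $\Delta=1$, and the logarithm disappears.

\begin{proof}
Let the template $z$ use $w_z\le w$ wildcards. For a string $x$, define $k_z(x)=K_\eta(x',x)$, where $x'$ matches $z$ and none of its names occurs in $x$. By token symmetry, the choice of $x'$ does not matter. If $x$ has the equality pattern of $z$, it differs from $x'$ on all $w_z$ wildcard classes, and on a further class unless it matches $z$. If it has another pattern, the exponent is at least $w+1$. Hence
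\begin{equation}\label{eq:select}
k_z(x)=\eta^{w_z}\ \text{ if $x$ matches $z$},\qquad 0\le k_z(x)\le\eta^{w_z+1}\ \text{ otherwise}.
\end{equation}

Let $E=\err(f)$, which is finite because $K_\eta$ is bounded. By \eqref{eq:ridge}, $|a_t|\le E/\lambda$. Let $A_z$ be the sum of $a_t$ over the $n_z$ samples from $z$, and put $\omega_z=\eta^{w_z}A_z$ and $\omega=\max_z|\omega_z|$.

At most $k\Delta$ samples have a name that occurs in a given string $x$, and all kernel values lie in $[0,1]$. Thus $|f(x)-\sum_zA_zk_z(x)|\le k\Delta E/\lambda=E/4$. By \eqref{eq:select}, if $x$ matches $z$ then
\begin{equation}\label{eq:flat}
|f(x)-\omega_z|\le r\eta\omega+E/4 .
\end{equation}
Now average \eqref{eq:ridge} over the samples from $z$. Since $n_z\ge\lambda\eta^{-(w+1)}$, the mean of $f(x_t)$ over these samples is within $\lambda|A_z|/n_z\le\eta\omega$ of $f_*(z)$. Together with \eqref{eq:flat}, this gives
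\begin{equation}\label{eq:center}
|f_*(z)-\omega_z|\le2r\eta\omega+E/4 .
\end{equation}
Adding \eqref{eq:flat} and \eqref{eq:center} gives $E\le3r\eta\omega+E/2$, so $E\le\epsilon\omega/2$. Then \eqref{eq:center} gives $\omega\le1+\epsilon\omega/6+\epsilon\omega/8$. Hence $\omega\le2$ and $E\le\epsilon$.

For random data, a Chernoff bound shows that every template has at least $\mu_0n/2=4k\Delta(12r/\epsilon)^{w+1}$ samples, except with probability $re^{-\mu_0n/8}$. Let $p_\tau$ be the probability that the token $\tau$ is a name of a sample. Then $p_\tau\le1/\rho$ and $\sum_\tau p_\tau\le w$. The probability that some token is a name in more than $\Delta$ samples is at most
\[
\sum_\tau\binom{n}{\Delta+1}p_\tau^{\Delta+1}\le\sum_\tau np_\tau\Big(\frac{en}{\Delta\rho}\Big)^{\Delta}\le wne^{-\Delta}\le\delta.\qedhere
\]
\end{proof}

\subsection{Other losses and other training sets}

Could a different loss, a designed training set, or some borrowed names in training do better? Call a training set \emph{typed} if $\cX$ can be partitioned into infinite classes, one for each position, so that every token in the templates and the training strings lies in the class of its position.

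\begin{theorem}[Lower bounds for all kernel predictors]\label{thm:general}
Let $w\ge1$ and $0\le j<w$. There are tasks $\cT_w^+$ and $\cT_{w,j}$ with $w$ wildcards such that the following hold for every token-symmetric kernel and every kernel predictor $f$ on $n$ samples.
\begin{enumerate}
\item[(a)] On $\cT_w^+$, if no training name is borrowed, then $\err(f)\ge\min\big(\frac14n^{-1/(w+1)},\ \frac{1}{2^{w+2}w!}\big)$.
\item[(b)] On $\cT_{w,j}$, if the training set is typed and each training string has at most $j$ borrowed names, then $\err(f)\ge\frac14n^{-1/(w-j+1)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. It replaces the ridge equations by alternating sums of test predictions, which isolate the coefficients of individual training contexts.

For an application of (b), draw each name independently and uniformly from a pool of $m$ tokens reserved for its position, with that position's keywords included in the pool. The hypothesis then holds with probability $1-O_w(n/m^{j+1})$. So for $w\ge2$, using keywords as names at their natural frequency improves the exponent at best from $1/(w+1)$ to $1/w$, as long as $n=o(m^2)$.

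\subsection{A symbolic learner needs few samples}

The labels of strings with borrowed names are determined by a small amount of data. We show this with a variant of Plotkin's least general generalization \cite{Plo70}.

\begin{proposition}\label{prop:symbolic}
There is a learner, given only the training set and the number $r$ of templates, that has $\err(f)=0$ whenever each template has $r+1$ samples with pairwise disjoint sets of names. If $\rho\ge2rw$ and each template has probability at least $\mu_0$, then $O((r+\log(1/\delta))/\mu_0)$ samples ensure this with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Say that an arbitrary template $z$ is \emph{witnessed with label $y$} if $r+1$ samples with label $y$ match it, and their sets of names with respect to $z$ are pairwise disjoint. The learner outputs $y$ on any string that matches a template witnessed with label $y$. By hypothesis, every true template is witnessed.

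Conversely, if $z$ is witnessed with label $y$, then two of its witnesses come from the same true template $z'$, and $f_*(z')=y$. Both $z$ and $z'$ have the equality pattern of these witnesses. The two witnesses agree at each keyword position of $z'$, so $z$ has no wildcard there and must have the same keyword. Hence every string that matches $z$ also matches $z'$, and the output is correct.

For the last claim, collect witnesses for each true template greedily. Until $r+1$ have been found, at most $rw$ names are excluded, so each new sample is accepted with conditional probability at least $\mu_0/2$. A Chernoff bound and a union bound finish the proof.
\end{proof}

\section{Analysis in the classification setting}

A classifier can tolerate some interference from a borrowed name, as long as the sign survives. This does not remove the exponential cost, although the hard task now depends on the kernel.

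\begin{theorem}[Exponential cost of correct signs]\label{thm:sign}
Let $h\ge2$ and $w\ge10$ be integers, and let $K$ be a token-symmetric kernel on strings of length $w+1$. There is a task with at most $6h$ templates, $w$ wildcards, and labels $\pm1$, with the following property. If a kernel predictor on a collision-free training set of size $n$ satisfies $f_*(x)f(x)>0$ for every matching string $x$ with at most two borrowed names, then $n>h^{w-9}$.
\end{theorem}

Here the test strings may also reuse training names. The exponent is sharp up to an additive constant. By Theorem~\ref{thm:upper} with $\epsilon=1/2$ and $\Delta=1$, one kernel classifies every binary task with at most $r$ templates correctly from $4k(24r)^{w+1}$ samples per template, if no name is repeated.

The proof is in Appendix~\ref{app:sign}. It uses three groups of templates, each decided by its own query position. A string from the weakest group can borrow the queries of the other two groups. It is then misclassified unless one additional keyword multiplies the weight of its own query by more than $h$. A pigeonhole argument chains these gains through all but ten positions.

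\section{Discussion}

For token-symmetric kernels, accuracy on unseen names does not imply that names are treated as abstract symbols. Requiring accuracy on a single borrowed name as well changes the optimal worst-case rate to $\min(n,\rho)^{-1/(w+1)}$, up to a logarithm. Adding depth or reparametrizing the attention heads cannot improve this while training stays in the kernel regime.

Our lower bounds concern scalar outputs and do not cover feature learning. Since Proposition~\ref{prop:symbolic} shows that little data is needed in principle, the ladder task is a natural candidate for separating fully trained transformers from their kernels. Our upper bound uses an augmented cosine network, and we do not know whether the one-layer kernel $\Ktrans$ can be tuned to attain the same rate. The optimal rate with label noise, and the tightness of Theorem~\ref{thm:general}(b) for $j\ge1$, also remain open.

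\appendix

\section{The transformer kernel (completing Theorem~\ref{thm:floor})}\label{app:transformer}

We recall the definition from \cite[Section~3.1]{BSA24}. Append [CLS] to each string, so that there are $w+3$ positions, and let $X,X'$ be the one-hot matrices of $x,x'$. Let $\zeta$ and $p$ be independent standard Gaussian vectors, indexed by tokens and by positions. Then
\[
s(x)=\mathrm{softmax}\big(\beta(X\zeta+\gamma p)\big),\qquad \Kattn(x,x')=\E\big[s(x)^T(XX'^T+\gamma^2I)\,s(x')\big].
\]
Finally $\Ktrans(x,x')=\E[\cos(b_1Z_x+b_2)\cos(b_1Z_{x'}+b_2)]$, where $Z$ is a centered Gaussian process with covariance $\Kattn$.

For each position $i$, the kernel $\E[s_i(x)s_i(x')]$ is positive semidefinite and token-symmetric. Let $\kappa_i$ be its set function from Lemma~\ref{lem:expansion}, which is nonnegative and monotone. On aligned strings,
\[
\Kattn(x,x')=\sum_i\big(1(x_i=x_i')+\gamma^2\big)\,\kappa_i(\agr(x,x')).
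\]
Let $t_0$ and $t_1$ be the values of $\Kattn$ at the agreement sets $\{\pg\}$ and $\{\pg,\pq\}$. Monotonicity gives $t_0\ge0$ and $t_1-t_0\ge\kappa_\pq(\emptyset)$.

If aligned $x,x'$ share only [CLS], then $s(x)$ and $s(x')$ are i.i.d.\ conditionally on $p$ and $\zeta_{\mathrm{[CLS]}}$. By Jensen's inequality, $\kappa_\pq(\emptyset)\ge(\E s_\pq(x))^2=(w+3)^{-2}$. The last equality holds because the logits of a string of distinct tokens are i.i.d.

All strings of distinct tokens have the same value $V=\Kattn(x,x)\le1+\gamma^2$. For two such strings with $\Kattn(x,x')=t$, the Gaussian characteristic function gives
\[
\Ktrans(x,x')=\varphi(t):=\tfrac12e^{-b_1^2V}\big(e^{b_1^2t}+\cos(2b_2)\,e^{-b_1^2t}\big).
\]
For $t\ge0$ we have $\varphi'(t)\ge b_1^2e^{-b_1^2V}\sinh(b_1^2t)\ge b_1^4e^{-b_1^2V}t$. Therefore
\[
d_0=\varphi(t_1)-\varphi(t_0)\ge\tfrac12b_1^4e^{-b_1^2V}(t_1-t_0)^2\ge\tfrac12b_1^4e^{-b_1^2(1+\gamma^2)}(w+3)^{-4}.
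\]
Since $0\le\Ktrans\le1$ on aligned strings, $d_w\le1$. This proves the bound on $d_w/d_0$.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

In this section $\epsilon=\err(f)$. We choose the tokens $F_i$ outside the keywords and the training set.

\subsection{Part (a): arbitrary training sets without borrowed names}

A name may now recur at different positions, so we also need to control the kernel on strings that are not aligned. Form $\cT_w^+$ from $\cT_w$ by including, with label $0$, every template $G_w\alpha_wv$ in which $v$ has distinct tokens, $v_i\in\{U_1,\dots,U_w,S_i\}$ for each $i$, and $v\ne U_1\cdots U_w$. The template $z_w^0$ is one of these. Any two templates still have different keywords at some position. No new template contains a token $T_l^\pm$, so \eqref{eq:difference} and Lemma~\ref{lem:growth} remain valid.

Assume $\epsilon\le1/(2^{w+2}w!)$, and put $\xi=\epsilon/(1-\epsilon)\le2\epsilon$. By Lemma~\ref{lem:growth}, $\xi>0$ and
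\begin{equation}\label{eq:top}
M_0d_w\ge(1-\epsilon)\,\xi^{-w}.
\end{equation}

\emph{Step 1. $L$ is nearly diagonal.} For contexts $u,v$, each made of distinct tokens, $L(u,v)$ depends only on the partial matching $\{(i,i'):u_i=v_{i'}\}$, and $L(u,u)=d_w$. Every partial matching other than the full identity occurs between $U_1\cdots U_w$ and the context $v$ of one of the templates above. For that $v$, equation \eqref{eq:difference} gives $M_w|L(U_1\cdots U_w,v)|=|D_w(v)|\le\epsilon$. Since $M_wd_w\ge1-\epsilon$, we conclude that
\begin{equation}\label{eq:diagonal}
|L(u,v)|\le\xi d_w\qquad\text{whenever }u\ne v .
\end{equation}

\emph{Step 2. Isolating one context.} Group the terms of \eqref{eq:difference} at level $0$ as $D_0(v)=\sum_u\theta(u)L(u,v)$. Here $u$ ranges over at most $n$ distinct training contexts, and $\sum_u\theta(u)=M_0$. Let $u^*$ maximize $|\theta(u)|$, so that $|\theta(u^*)|\ge M_0/n$. For $B\subseteq[w]$, let $v^B$ equal $u^*$ on $B$ and $F_1\cdots F_w$ elsewhere. Each $D_0(v^B)$ is within $\epsilon$ of $1$, so
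\[
\Big|\sum_u\theta(u)\sum_{B\subseteq[w]}(-1)^{w-|B|}L(u,v^B)\Big|\le2^w\epsilon .
\]
If some token $u_i^*$ does not occur in $u$, then swapping $u_i^*$ with $F_i$ fixes $u$, and the inner sum cancels in pairs. The remaining contexts $u$ are rearrangements of $u^*$, and there are at most $w!$ of them. The term with $u=u^*$ and $B=[w]$ equals $\theta(u^*)d_w$. Every other term has $u\ne v^B$ and is bounded by \eqref{eq:diagonal}. Since $2^ww!\,\xi\le1/2$, we obtain from \eqref{eq:top} that
\[
2^w\epsilon\ge\tfrac12|\theta(u^*)|\,d_w\ge\frac{(1-\epsilon)\,\xi^{-w}}{2n}.
\]
Hence $n\ge(2\xi)^{-(w+1)}\ge(4\epsilon)^{-(w+1)}$.\qed

\subsection{Part (b): training sets with borrowed names}

Let $p=w-j$. Strings of $\cT_{w,j}$ have a tag position $\pg$, a set $J$ of $j+1$ query positions, and $p$ context positions. For $\sigma\in\{\pm1\}^J$, write $\chi(\sigma)=\prod_i\sigma_i$ and $T_l^\sigma=(T_{l,i}^{\sigma_i})_{i\in J}$, where the tokens $T_{l,i}^\pm$ are all distinct. The templates are
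\[
\begin{array}{llll}
G_l\ \ T_l^\sigma&U_1\cdots U_{l-1}\,U_l\ *\cdots*&\to\ \chi(\sigma),&\quad0\le l\le p,\\[3pt]
G_l\ \ *\cdots*&U_1\cdots U_{l-1}\,S_l\ *\cdots*&\to\ 0,&\quad1\le l\le p,
\end{array}
\]
where the stars in a template stand for distinct wildcards. Each template has at most $p+j=w$ wildcards, and any two have different keywords at some position. Choose $F_i$ in the class of context position $i$. All strings below are then aligned with one another, so Lemma~\ref{lem:expansion} applies to them.

Define $D_l(v)=2^{-(j+1)}\sum_\sigma\chi(\sigma)f(G_lT_l^\sigma v)$. The signed sum removes the constant $a_0$, every term $c_A$ with $A\not\supseteq J$, and every sample whose query part is not of the form $T_l^\sigma$. A sample from a template with label $0$ cannot have such a query part, since it would have $j+1$ borrowed names. So only the set $I_l$ of samples from the templates of the first kind at level $l$ remains, and
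\[
D_l(v)=\sum_{t\in I_l}\theta_t\sum_{B\subseteq\agr(u_t,v)}e_B,\qquad \theta_t=2^{-(j+1)}a_ty_t,\qquad e_B=c_{J\cup B}+c_{J\cup B\cup\{\pg\}}\ge0 .
\]
Here $u_t$ is the context of $x_t$, and $B$ ranges over sets of context positions.

We may assume $\epsilon\le1/4$. Put $d_l=\sum_{B\subseteq[l]}e_B$ and $M_l=\sum_{t\in I_l}\theta_t$, and define $v_l,v_l'$ as before, with length $p$. For $t\in I_l$ we have $\agr(u_t,v_l)=[l]$ and $\agr(u_t,v_l')=[l-1]$. Thus, as in \eqref{eq:two}, $M_ld_l\ge1-\epsilon$ and $|M_l|d_{l-1}\le\epsilon$. It follows that $\epsilon>0$ and $d_p\ge\Lambda^pd_0>0$, where $\Lambda=(1-\epsilon)/\epsilon\ge3$.

Fix a nonempty $B\subseteq[p]$ and the context $u$ of a sample in $I_0$. For $B'\subseteq B$, let $v^{B'}$ equal $u$ on $B'$ and $F_1\cdots F_p$ elsewhere. Each $D_0(v^{B'})$ is within $\epsilon$ of $1$. By M\"obius inversion,
\[
e_B\sum_{t\in I_0:\ (u_t)_B=u_B}\theta_t=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}D_0(v^{B'})\le2^{|B|}\epsilon .
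\]
Summing over the at most $n$ values of $u_B$ gives $e_BM_0\le2^{|B|}n\epsilon$. Summing over $B$ gives
\[
(1-\epsilon)(\Lambda^p-1)\le M_0(d_p-d_0)\le(3^p-1)\,n\epsilon .
\]
Since $\Lambda\ge3$, we have $(\Lambda^p-1)/(3^p-1)\ge(\Lambda/3)^p$. Hence $n\ge(\Lambda/3)^{p+1}\ge(4\epsilon)^{-(p+1)}$.\qed

\section{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

Suppose that the theorem fails for $K$. Then every binary task with at most $6h$ templates and $w$ wildcards has a collision-free training set of size at most $h^{w-9}$, and a kernel predictor on it, with the required signs. Let $k=w+1$. For $j\notin B$, write $d(B,j)=\kappa(B\cup\{j\})-\kappa(B)$. By Lemma~\ref{lem:expansion}, this is nonnegative and monotone in $B$.

\emph{Step 1. The total growth is bounded.} Fix a position $s$, and let $\Gamma_s=\kappa([k]\setminus\{s\})-\kappa(\emptyset)$. We show that
\begin{equation}\label{eq:cap}
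\Gamma_s<h^{w-9}c_{\{s\}} .
\end{equation}
Take the two templates with $T^\pm$ at position $s$, distinct wildcards elsewhere, and labels $\pm1$. Let $x^+$ and $x^-$ match them with the same unseen names. For each distinct training string $x$, let $a_x$ be its total coefficient and $y_x$ its label. With $M=\sum_xa_xy_x$, we have $f(x^+)-f(x^-)=c_{\{s\}}M$. This is positive, so $M>0$.

For a training string $x$ with label $y$, let $\bar x$ be obtained by replacing $T^y$ with $T^{-y}$. It has label $-y$ and no borrowed name. Swapping names as in Theorem~\ref{thm:lower} gives $f(\bar x)=f(x^{-y})+a_x\Gamma_s$. Since $yf(\bar x)<0$,
\[
a_xy\,\Gamma_s<-yf(x^{-y})<f(x^+)-f(x^-)=c_{\{s\}}M .
\]
Summing over the at most $h^{w-9}$ distinct training strings and dividing by $M$ proves \eqref{eq:cap}.

\emph{Step 2. One of any three positions grows.} Let $i,j_1,j_2,j_3$ be distinct positions outside a set $B$. We show that
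\begin{equation}\label{eq:three}
d(B\cup\{j_q\},i)>h\,d(B,j_q)\qquad\text{for some }q\in[3].
\end{equation}
For $q\in[3]$, $m\in[h]$ and $y=\pm1$, form a template $(q,m,y)$ with label $y$. It has distinct keywords on $B$ that are common to all the templates, the keyword $V_{q,m}$ at $i$, the keyword $T_q^y$ at $j_q$, and distinct wildcards elsewhere. These $6h$ templates form a task. Let $M_{q,m}$ be the sum of $a_ty_t/2$ over the samples from $(q,m,\pm1)$, and put
\[
M_q=\sum_{m}M_{q,m},\qquad \nu_q=M_q\,d(B,j_q),\qquad e_q=d(B\cup\{i\},j_q)-d(B,j_q)\ge0 .
\]

Fix $q$ and $m$. For $\sigma\in\{\pm1\}^3$, let $x^\sigma$ have the common keywords on $B$, the token $V_{q,m}$ at $i$, the token $T_p^{\sigma_p}$ at $j_p$ for each $p\in[3]$, and fixed unseen names elsewhere. It matches $(q,m,\sigma_q)$ and has two borrowed names. A sample from $(p,m',y)$ is aligned with $x^\sigma$, and their kernel value is
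\[
\kappa(B')+\frac{1+y\sigma_p}{2}\,d(B',j_p),
\]
where $B'=B\cup\{i\}$ if $(p,m')=(q,m)$ and $B'=B$ otherwise. Since $x^\sigma$ and $x^{-\sigma}$ are both classified correctly,
\[
0<\sigma_q\,\frac{f(x^\sigma)-f(x^{-\sigma})}{2}=M_{q,m}e_q+\nu_q+\sum_{p\ne q}\sigma_q\sigma_p\nu_p\qquad\text{for all }\sigma .
\]
Hence $M_{q,m}e_q>\sum_{p\ne q}|\nu_p|-\nu_q$. Choose $q$ to minimize $|\nu_q|$. Then $M_{q,m}e_q>|\nu_q|$ for every $m$, and summing over $m$ gives $M_qe_q>h|M_q|\,d(B,j_q)$. It follows that $M_q>0$ and $e_q>h\,d(B,j_q)$. Finally,
\[
e_q=d(B\cup\{j_q\},i)-d(B,i)\le d(B\cup\{j_q\},i),
\]
which proves \eqref{eq:three}.

\emph{Step 3. Chaining.} Choose $s$ to minimize $c_{\{s\}}$, and work within the $w$ positions other than $s$. We claim that for each $0\le l\le w-9$ there are a set $B$ of size $l$ and three distinct positions $j_1,j_2,j_3\notin B$ with $d(B,j_q)\ge h^lc_{\{s\}}$ for all $q\in[3]$.

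For $l=0$ this holds because $d(\emptyset,j)=c_{\{j\}}$. Suppose that it holds for some $l\le w-10$. At least seven positions $i$ lie outside $B\cup\{j_1,j_2,j_3,s\}$, and three of them satisfy \eqref{eq:three} with the same $q$. These three positions and the set $B\cup\{j_q\}$ establish the claim for $l+1$.

At $l=w-9$, monotonicity of $\kappa$ gives $\Gamma_s\ge d(B,j_1)\ge h^{w-9}c_{\{s\}}$. This contradicts \eqref{eq:cap}.\qed

\end{document}
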